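# Wasserstein Kernels Have No Positive Semi-definite Substitute in Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether distribution regression ever needs an indefinite kernel, or whether a well-chosen positive semi-definite kernel can always take its place. We answer the question for Gaussian, Laplace and other kernels of the $p$-Wasserstein distance on $[0,1]^d$, $d\ge2$. Under the usual regularity condition, coefficient-based regularization with these kernels converges at a polynomial rate in both sample sizes. On the same problems, kernel ridge regression with any positive semi-definite kernel and a polynomially small regularization parameter has worst-case error at least a power of $1/\log m$, where $m$ is the number of labels. This holds for every regularity index $r\ge1$, even with noiseless labels and exactly observed inputs. For the $1$-Wasserstein distance on the circle we find the exact exponent. The results follow from a general characterization of the kernels that admit a positive semi-definite substitute, together with an explicit family of transport problems. They also show that Wasserstein kernels have no reproducing kernel Kreĭn space.

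## 1 Introduction

Distribution regression (DR) predicts a real response from a probability measure that is seen only through a sample. Let $\mathcal X$ be a compact metric space, and let $X$ be the set of its Borel probability measures, which is compact in the weak topology. Pairs $(x_i,y_i)_{i=1}^m$ are drawn independently from a law $\rho$ on $X\times[-1,1]$. In a second stage, $N$ points are drawn independently from each $x_i$, and only their empirical measure $\hat x_i$ and the label $y_i$ are recorded. We write $\hat D$ for these data and allow $N=\infty$, meaning $\hat x_i=x_i$. The target is $f_\rho(x)=\mathbb E[y\mid x]$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$, where $\rho_X$ is the marginal of $\rho$.

The standard method [23] is kernel ridge regression (KRR) in the reproducing kernel Hilbert space (RKHS) $\mathcal H_G$ of a positive semi-definite kernel $G$ on $X$:
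$$
f^G_{\hat D}=\arg\min_{f\in\mathcal H_G}\Big\{\frac1m\sum_{i=1}^m\big(f(\hat x_i)-y_i\big)^2+\lambda\|f\|_G^2\Big\}.\tag{1}
$$
Coefficient-based regularization accepts an arbitrary kernel $K$:
$$
f_{\hat D}=\sum_{j=1}^m\hat\alpha_jK(\cdot,\hat x_j),\qquad 
\hat\alpha=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^m\alpha_jK(\hat x_i,\hat x_j)-y_i\Big)^2+\lambda m\|\alpha\|_2^2\Big\}.\tag{2}
$$

Mao, Shi and Guo [16] analysed (2) because natural measures of similarity are often indefinite. Their results leave open whether this freedom lets one learn anything new. Indeed, their Assumption 2 and Lemma 4.1 give $K(x,u)=\langle\Phi(x),\Psi(u)\rangle$ for two bounded maps into a Hilbert space. All the functions $K(\cdot,u)$ then lie in one ball of the RKHS of $\langle\Phi(x),\Phi(x')\rangle$, so a positive semi-definite substitute exists.

The natural test case is a kernel of the Wasserstein distance $W_p$, such as $e^{-W_1}$ or $e^{-W_2^2}$. These two kernels are positive semi-definite on an interval, and finding suitable kernels in higher dimension was raised as a problem in [4]. Sliced distances [17] and embeddings built from transport maps or Sinkhorn potentials [3] have since been used as positive semi-definite replacements.

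We prove that in dimension at least two no such replacement can keep the polynomial rates of the original kernel, as long as the RKHS norm of the estimator grows at most polynomially. There are three main steps.

- For any continuous normalized kernel, we determine up to constants how well its regularity classes can be approximated by the best RKHS ball of radius $R$ (Theorem 2).
- For Wasserstein kernels, we show that this error is only a power of $1/\log R$, and we find the power on the circle (Theorem 3).
- We construct noiseless problems with labels $\pm1$ that (2) learns from polynomially many data, while RKHS balls of exponential radius do essentially no better than the zero function (Theorem 4).

The mechanism is that mass can travel around a loop in either direction. We arrange the two costs to differ by a multiple of the inner product of two long sign vectors. Optimal transport then computes the absolute value of that inner product, which is hard to approximate by Hilbert space features.

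Section 2 states the assumptions and results, and Section 3 compares them with earlier work. Section 4 collects the error decomposition and the key estimates. Section 5 proves the main results, and the Appendix proves the auxiliary ones.

## 2 Main Results

Constants $c,C>0$ may change from line to line. They do not depend on $m$, $N$, $R$ or the competing kernel $G$. We write $K_u=K(\cdot,u)$.

**Assumption 1.** The kernel $K:X\times X\to[-1,1]$ is continuous, and $K(x,x)=1$ for all $x$.

No symmetry or definiteness is required. The effect of the second sampling stage is measured by
$$
\omega_N=\sup_{x\in X}\mathbb E\,\Delta(x,\hat x)^2,\qquad 
\Delta(x,x')=\sup_{u\in X}\max\big\{|K(x,u)-K(x',u)|,\ |K(u,x)-K(u,x')|\big\}.
$$
Let $L_Kg=\int K_u\,g(u)\,d\rho_X(u)$. The next condition is the regularity condition of [16], restricted to $r\ge1$.

**Assumption 2 (regularity condition).** For some $r\ge1$, we have $f_\rho=(L_KL_K^*)^{r/2}g_\rho$ with $\|g_\rho\|_\rho\le1$.

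Let $\mathcal P_r$ be the set of laws $\rho$ satisfying Assumption 2. Since $\|L_K\|\le1$, the singular value decomposition gives
$$
\mathcal P_r\subseteq\mathcal P_1=\{\rho:\ f_\rho=L_Kg\text{ for some }g\text{ with }\|g\|_\rho\le1\}.
$$

We begin with a guarantee for (2). It is of a familiar type [14, 22] and serves as the benchmark for our lower bounds.

**Theorem 1.** *Under Assumption 1, let $m\ge2$ and $\lambda=28\sqrt{(\log m)/m}+\omega_N$. For every $\rho$ and every $g\in L^2(\rho_X)$,*
$$
\mathbb E\|f_{\hat D}-f_\rho\|_\rho^2\le12\|L_Kg-f_\rho\|_\rho^2+54\lambda\big(1+\|g\|_\rho^2\big).
$$
*In particular, the error is at most $108\lambda$ on $\mathcal P_r$.*

We now describe the competitors. Call $G$ *admissible* if it is a Borel positive semi-definite kernel on $X$ with $G(x,x)\le1$. Put
$$
\mathcal A(\rho,G,R)=\inf\{\|f-f_\rho\|_\rho:\ \|f\|_G\le R\}.
$$
This quantity bounds from below the error of any estimator of norm at most $R$, however it was trained.

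A function $A(x,u)$ is *$R$-factorable* if $A(x,u)=\langle\Phi(x),\Psi(u)\rangle$ in some Hilbert space, with $\|\Phi\|\le1$ and $\|\Psi\|\le R$ everywhere. Define
$$
e_K(R)=\inf\{\|K-A\|_\infty:\ A\text{ is }R\text{-factorable}\}.
$$
This function determines the performance of the best positive semi-definite substitute for $K$.

**Theorem 2.** *Under Assumption 1, let $r\ge1$, $R\ge1$ and $c_r=(3/4)^{r-1}$. Then*
$$
\frac{c_r}{16}\,e_K\Big(\frac{8R}{c_r}\Big)\ \le\ \inf_{G\text{ admissible}}\ \sup_{\rho\in\mathcal P_r}\mathcal A(\rho,G,R)\ \le\ e_K(R).
$$
*The lower bound uses only noiseless problems in which $f_\rho$ is a multiple of a leading left singular function of $L_K$. It remains true, with $R$ replaced by $(2J+1)R$ inside $e_K$, if a fixed $J$-dimensional space of unpenalized functions is added to the ball.*

Higher regularity therefore changes only the constants. We next evaluate $e_K$ for Wasserstein kernels.

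**Assumption 3 (Wasserstein kernel).** We have $K=\varphi(W_p^q)$, where $\varphi\in C^2([0,\infty))$, $|\varphi|\le1=\varphi(0)$ and $\varphi'(0)\neq0$. One of the following holds:

- **(E)** $\mathcal X=[0,1]^d$ with the Euclidean metric, $d\ge2$, and $p,q\in[1,\infty)$;
- **(C)** $\mathcal X=\mathbb R/\mathbb Z$ with arc length, and $p=q=1$.

This includes the Laplace ($q=1$) and Gaussian ($q=2$) kernels at every bandwidth. It implies Assumption 1 and $\Delta\le CW_p$.

On the cube, $\mathbb EW_p^p(x,\hat x)\le CN^{-\min\{1/2,\,p/d\}}\log(1+N)$ uniformly in $x$ [10]. We apply this with exponent $\max\{p,2\}$ and use Jensen's inequality. On the circle, $W_1$ is at most the $L^1$ distance between distribution functions. Hence
$$
\omega_N\le CN^{-2/\max\{d,2p,4\}}\log(1+N)\ \text{ in case (E)},\qquad \omega_N\le C/N\ \text{ in case (C)}.\tag{3}
$$

**Theorem 3.** *Under Assumption 3, for all large $R$,*
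$$
\frac{c}{(\log R)^{q+1}}\ \le\ e_K(R)\ \le\ 
\begin{cases}
C\Big(\dfrac{\log\log R}{\log R}\Big)^{1/d}&\text{in case (E)},\\[2mm]
C\Big(\dfrac{\log\log R}{\log R}\Big)^{2}&\text{in case (C)}.
\end{cases}
$$

Combining the three theorems separates the learning rates of the two schemes.

**Corollary 1.** *Under Assumption 3, fix $r\ge1$ and $\nu\ge1/4$. For all large $m$ and all $N\le\infty$, scheme (2) with the parameter of Theorem 1 satisfies*
$$
\sup_{\rho\in\mathcal P_r}\mathbb E\|f_{\hat D}-f_\rho\|_\rho^2\le C\Big(\sqrt{\frac{\log m}{m}}+\omega_N\Big),
$$
*whereas scheme (1) satisfies*
$$
\inf_{G\text{ admissible}}\ \inf_{\lambda\ge m^{-\nu}}\ \sup_{\rho\in\mathcal P_r}\mathbb E\|f^G_{\hat D}-f_\rho\|_\rho^2\ \ge\ c(\log m)^{-2q-2}.\tag{4}
$$
*In case (C) with $N=\infty$, the left side of (4) equals $(\log m)^{-4+o(1)}$.*

In (4), both the kernel and the hard problem may change with $m$. For a fixed kernel, one problem suffices for all large sample sizes.

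**Corollary 2.** *Under Assumption 3, for every admissible $G$ there is a noiseless $\rho\in\mathcal P_1$, with $\rho_X$ of full support, such that for all large $R$,*
$$
\mathcal A(\rho,G,R)\ge c(\log R)^{-q-1}(\log\log R)^{-5}.
$$

The same construction rules out any exact factorization.

**Corollary 3.** *Under Assumption 3, there are no maps $\Phi,\Psi$ into a Hilbert space, bounded or not, with $K(x,u)=\langle\Phi(x),\Psi(u)\rangle$. In particular, $K$ is not a difference of two positive semi-definite kernels.*

Such a decomposition is equivalent to the existence of a reproducing kernel Kreĭn space [19]. Wasserstein kernels therefore have none, and they also lie outside the assumptions of [16].

Finally, the failure of positive semi-definite kernels can affect the whole signal.

**Theorem 4.** *Under Assumption 3, for every large integer $\ell$ there are noiseless problems $\rho_w$, $w\in\{\pm1\}^\ell$, with labels in $\{\pm1\}$, that have the following properties.*

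1. *If $m,N\ge\ell^C$, then scheme (2) with the parameter of Theorem 1 has expected squared error at most $1/\ell$ on every $\rho_w$.*
2. *For every admissible $G$, the average over $w$ of $\mathcal A(\rho_w,G,2^{\ell/4})^2$ is at least $1-1/\ell$.*

The zero function has squared error $1$ on these problems.

**Remark 2.1 (scope).** The proof of (4) uses only that the estimator has polynomially bounded RKHS norm. It therefore covers a data-driven $\lambda\ge m^{-\nu}$, and gradient descent with polynomially many steps of size at most one. It also covers a data-driven choice among polynomially many kernels, since passing to the average of $J$ kernels increases norms by at most $\sqrt J$. The last part of Theorem 2 covers fixed feature spaces of polynomial dimension with no penalty.

Some restriction on capacity is unavoidable, because a universal RKHS is dense in $C(X)$. We make no claim about exponentially small $\lambda$, nonlinear post-processing, or kernels constructed from the sample. Scheme (2) is itself KRR with a kernel constructed from the sample.

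## 3 Related work

Learning rates for DR are usually proved under a regularity condition relative to the positive semi-definite kernel being used [3, 17, 23]. The paper [16] allows indefinite but factorable kernels. These results do not address whether one kernel can replace another. De Plaen, Fanuel and Suykens [8] compare the indefinite Gaussian Wasserstein kernel experimentally with a truncation of its Gram matrix. That truncation depends on the sample, and Corollary 1 shows that such dependence has a real benefit.

The closest result in learning theory is due to Balcan, Blum and Srebro [5], who showed that similarity functions can be strictly more powerful than large-margin kernels. Their similarity is built for the given concept class and input distribution. The saving is in labels, while the number of unlabelled landmarks grows with the size of the class. Kar and Jain [14] extended landmark guarantees to regression. Here the kernel is a standard one, the algorithm is the linear system defined by (2), and the total amount of data is polynomial.

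Lower bounds valid for all kernels go back to Ben-David, Eiron and Simon [6]; see [13] for approximate versions. The last step in the proof of Theorem 4 is an orthogonality argument of this kind. The function $e_K$ is the inverse of the approximate $\gamma_2$ norm studied in communication complexity [15]. Proposition 4.3 applies Sherstov's pattern matrix method [21] and Paturi's theorem [20]. Jayaram [12] used approximate degree and approximate rank to bound the dimension of inner-product representations of Chamfer similarity. The new ingredients here are the transport constructions in fixed dimension, the reduction to leading singular functions, and the matching approximation on the circle.

Non-embeddability theorems for Wasserstein spaces [1, 2, 11, 18] concern multiplicative distortion, which does not detect our obstruction. On the circle, let $H$ be the difference of two distribution functions. Formula (5) below gives $W_1\le\iint|H(s)-H(t)|\,ds\,dt\le2W_1$. Thus $\sqrt{W_1}$ embeds in Hilbert space with distortion $\sqrt2$, and yet (4) holds.

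We do not determine the exponent in case (E). It remains open whether it tends to zero as $d\to\infty$.

## 4 Preliminary Results and Error Decomposition

### 4.1 Preliminary Results

For a finite set $S\subset X$, define $e_{K,S}(R)$ in the same way as $e_K(R)$, using the restriction of $K$ to $S\times S$.

**Lemma 4.1.** *The following statements hold.*

1. *The sum of an $R_1$-factorable and an $R_2$-factorable function is $(R_1+R_2)$-factorable.*
2. *If $|A|\le b$ and the functions $A(\cdot,u)$ span a space of dimension at most $J$, then $A$ is $Jb$-factorable.*
3. *Under Assumption 1, $e_K(R)=\sup_Se_{K,S}(R)$. The infimum defining $e_K(R)$ can be restricted to continuous maps $\Phi,\Psi$ into finite-dimensional spaces.*

For a signed measure $\eta$, write $\eta(f)=\int f\,d\eta$.

**Lemma 4.2.** *Under Assumption 1, let $G$ be admissible, and let $V$ be a function space of dimension $J\ge0$. Suppose $R\ge2$ and $0<e<e_K((2J+1)R)$. Then there are $u\in X$ and a finitely supported signed measure $\eta$, with $|\eta|(X)=1$, such that*
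$$
a:=\eta(K_u)\ge e,\qquad |\eta(K_v)|\le a\ \text{ for }v\in\operatorname{supp}\eta,
$$
$$
\eta|_V=0,\qquad|\eta(f)|\le a\|f\|_G/R\ \text{ for }f\in\mathcal H_G.
$$

We also use two published facts.

**Lemma 4.3 (Paturi [20]).** *There is an absolute constant $c_1>0$ such that, for even $\ell$, every real polynomial within $1/3$ of $\operatorname{sign}(z_1+\dots+z_{\ell-1})$ on $\{\pm1\}^{\ell-1}$ has degree at least $c_1\ell$.*

The second is the formula for transport on the circle [7]. With $H_x(t)=x([0,t])$,
$$
W_1(x,u)=T(H_x-H_u),\qquad T(H)=\min_{c\in\mathbb R}\int_0^1|H(t)-c|\,dt.\tag{5}
$$

### 4.2 Error Decomposition and Key Results

For $\beta\in\mathbb R^m$, put $f_\beta=\frac1m\sum_j\beta_jK_{\hat x_j}$ and $|\beta|^2=\frac1m\sum_j\beta_j^2$. With $\beta=m\alpha$, the penalty in (2) is $\lambda|\beta|^2$.

Let $\mathbb E'$ denote expectation over an independent observation $(x,\hat x,y)$. Set $\xi_0(\hat x,y)=y$ and $\xi_j(\hat x,y)=K(\hat x,\hat x_j)$ for $j\ge1$. Define
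$$
\mathcal D(f)=\mathbb E'\big(f(\hat x)-f_\rho(x)\big)^2,\qquad 
Z=\max_{0\le j,l\le m}\Big|\frac1m\sum_{i=1}^m(\xi_j\xi_l)(\hat x_i,y_i)-\mathbb E'\xi_j\xi_l\Big|.
$$

**Proposition 4.1.** *If $\lambda\ge\max\{4Z,\omega_N\}$, then for every $\beta\in\mathbb R^m$,*
$$
\|f_{\hat D}-f_\rho\|_\rho^2\le4\mathcal D(f_\beta)+6\lambda|\beta|^2+4\lambda.
$$

All our lower bounds for Wasserstein kernels rest on the following exact identity.

**Proposition 4.2.** *In cases (E) and (C), for all large $n$ there are distinct measures $x_v,u_w$, indexed by $v,w\in\{\pm1\}^n$, such that*
$$
W_p^p(x_v,u_w)=\tau_n^p\Big(1-\theta_n\frac{|\langle v,w\rangle|}{n}\Big).\tag{6}
$$
*Here $n\tau_n$ has a positive limit and $\theta_n\to\theta\in(0,1)$. In case (E), $\theta$ can be made arbitrarily small, and the measures can be supported in any prescribed two-dimensional disc in $\mathcal X$.*

To translate (6) into kernel values, put
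$$
F_n(s)=\varphi\big(\tau_n^q(1-\theta_n|s|/n)^{q/p}\big),\qquad\gamma_n=F_n'(0+).
$$
For $0<s\le n$ and $z=1-\theta_ns/n$,
$$
\frac{F_n'(s)}{\gamma_n}=\frac{\varphi'(\tau_n^qz^{q/p})}{\varphi'(\tau_n^q)}\;z^{q/p-1}.
$$
Both factors equal $1$ at $z=1$. The first has total variation $O(\tau_n^q)$. The second is constant in case (C) and has variation $O(\theta)$ in case (E), where we fix $\theta$ sufficiently small. Therefore, for large $n$,
$$
K(x_v,u_w)=F_n(\langle v,w\rangle),\qquad|\gamma_n|\asymp n^{-q-1},\qquad\int_0^n|F_n''|\le\frac{|\gamma_n|}6.\tag{7}
$$

**Proposition 4.3.** *Suppose (7) holds and $n$ is divisible by $8$. Every $R$-factorable function $A$ on $\{\pm1\}^n\times\{\pm1\}^n$ satisfies*
$$
\max_{v,w}|F_n(\langle v,w\rangle)-A(v,w)|\ge|\gamma_n|/3-R\,2^{-c_1n/8}.
$$

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

Fix $j,l$ and condition on the observations with these indices. They contribute at most $4/m$ to the deviation in $Z$. By Hoeffding's inequality, the remaining contribution exceeds $\sqrt{8(\log m)/m}$ in absolute value with probability at most $2m^{-4}$. A union bound gives $Z\le7\sqrt{(\log m)/m}\le\lambda/4$ outside an event of probability at most $3/m$.

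Comparison with $\beta=0$ shows that $\|f_{\hat D}\|_\infty^2\le1/\lambda$ always holds. The exceptional event thus contributes at most $\frac3m(2/\lambda+2)\le\lambda$ to the expected error.

Now take $\beta_j=g(x_j)$, so that $\mathbb E|\beta|^2=\|g\|_\rho^2$. The difference $f_\beta(\hat x)-f_\rho(x)$ is the sum of
$$
\frac1m\sum_jg(x_j)\big[K(\hat x,\hat x_j)-K(x,x_j)\big],\qquad \frac1m\sum_jg(x_j)K(x,x_j)-L_Kg(x),\qquad (L_Kg-f_\rho)(x).
$$
Their second moments are at most $4\omega_N\|g\|_\rho^2$, $\|g\|_\rho^2/m$ and $\|L_Kg-f_\rho\|_\rho^2$, respectively. Hence
$$
\mathbb E\mathcal D(f_\beta)\le12\lambda\|g\|_\rho^2+3\|L_Kg-f_\rho\|_\rho^2,
$$
and Proposition 4.1 gives the result. ∎

### 5.2 Proof of Theorem 2

*Upper bound.* Let $A=\langle\Phi,\Psi\rangle$ be $R$-factorable with continuous maps, and put $G(x,x')=\langle\Phi(x),\Phi(x')\rangle$. If $f_\rho=L_Kg$ with $\|g\|_\rho\le1$, then $f=\langle\Phi(\cdot),\int\Psi g\,d\rho_X\rangle$ satisfies $\|f\|_G\le R$ and $\|f-f_\rho\|_\rho\le\|K-A\|_\infty$. Lemma 4.1(3) completes the argument.

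*Lower bound.* Fix $G$ and the unpenalized space $V$, which may be zero. Apply Lemma 4.2 with radius $8R/c_r$ and any positive $e<e_K(8(2J+1)R/c_r)$. Set
$$
\rho_X=\tfrac34\delta_u+\tfrac14|\eta|.
$$
Let $\sigma$ be the largest singular value of $L_K$. Choose unit vectors $\phi,\psi$ with $L_K\psi=\sigma\phi$ and $L_K^*\phi=\sigma\psi$.

Testing $L_K$ on the indicator of $u$ gives $3/4\le\sigma\le1$. Since $|K|\le1$, we have $|\psi|\le1/\sigma\le4/3$ on the support of $\rho_X$. Thus $1\le\frac34\psi(u)^2+\frac49$, and we may choose signs so that $\psi(u)\ge5/6$. It follows that
$$
\sigma\,\eta(\phi)=\tfrac34\psi(u)\,a+\tfrac14\int\psi(v)\,\eta(K_v)\,d|\eta|(v)\ \ge\ \big(\tfrac58-\tfrac13\big)a\ \ge\ \tfrac a4.
$$

Let $y=\sigma^r\phi(x)$. Then $|y|\le|L_K\psi(x)|\le1$, the law $\rho$ belongs to $\mathcal P_r$, and $\eta(f_\rho)\ge c_ra/4$. If $f$ is the sum of an element of $V$ and a function of $G$-norm at most $R$, then $|\eta(f)|\le c_ra/8$. Therefore
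$$
\|f-f_\rho\|_\rho\ge\tfrac12\|f-f_\rho\|_{L^2(|\eta|)}\ge\tfrac12\eta(f_\rho-f)\ge c_re/16.
$$
Taking the supremum over $e$ proves the theorem. ∎

### 5.3 Proof of Theorem 3

*Lower bound.* Choose $n\asymp\log R$, divisible by $8$, with $R\,2^{-c_1n/8}\le1/R$. Proposition 4.3 and (7) give $e_K(R)\ge c(\log R)^{-q-1}-1/R$, which suffices.

*Upper bound in case (E).* Move each measure to a grid of $k^d$ points, and round its masses to multiples of $1/\lceil k^{d+p}\rceil$ while preserving the total. The rounding moves mass at most $k^{-p}$, so the result $\bar x$ satisfies $W_p(x,\bar x)\le C/k$. There are at most $\exp(Ck^d\log k)$ possible results. Lemma 4.1(2), applied to $K(\bar x,u)$, gives $e_K(\exp(Ck^d\log k))\le C/k$. Take $k$ to be a small multiple of $(\log R/\log\log R)^{1/d}$.

*Upper bound in case (C).* Let $H^*$ be the nondecreasing rearrangement of a bounded function $H$ on $[0,1)$. The minimum in (5) is attained at a median, so
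$$
T(H)=\int_0^1\operatorname{sign}(s-\tfrac12)\,H^*(s)\,ds.
$$
By Jackson's theorem in $L^1$ [9], there is a polynomial $P$ of degree at most $k$ with $\int_0^1|\operatorname{sign}(s-\frac12)-P(s)|\,ds\le C/k$. Put $T_k(H)=\int_0^1PH^*$. Rearrangement does not increase uniform distances, so
$$
|(T-T_k)(H)-(T-T_k)(\tilde H)|\le\frac Ck\|H-\tilde H\|_\infty.\tag{8}
$$
Moreover, for independent uniform points $t_i$,
$$
\int_0^1s^{j-1}H^*(s)\,ds=\frac1j\,\mathbb E\max_{i\le j}H(t_i).
$$
Thus $T_k(H)$ is an average of functions that each use at most $k+1$ values of $H$.

Define a fine and a coarse version of each distribution function:
$$
H_x^\sharp(t)=k^{-2}\big\lfloor k^2H_x(k^{-2}\lfloor k^2t\rfloor)\big\rfloor,\qquad H_x^\flat=k^{-1}\lfloor kH_x^\sharp\rfloor.
$$
Then $\|H_x-H_x^\sharp\|_1\le2k^{-2}$ by monotonicity, and $\|H_x^\sharp-H_x^\flat\|_\infty\le1/k$. The function $H_x^\flat$ is determined by $k$ crossing positions, so it has at most $(k^2+1)^k$ possible forms. Set
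$$
B_0(x,u)=T(H_x^\flat-H_u),\qquad B(x,u)=T_k(H_x^\sharp-H_u)+(T-T_k)(H_x^\flat-H_u).
$$
The functional $T$ is $1$-Lipschitz in $L^1$. Together with (8), this gives $|B_0-W_1|\le C/k$ and $|B-W_1|\le C/k^2$. By Taylor's formula,
$$
A=\varphi(B_0)+\varphi'(B_0)(B-B_0)\quad\text{satisfies}\quad\|K-A\|_\infty\le C/k^2.
$$

Consider the sets of measures $x$ obtained by prescribing $H_x^\flat$ and the values of $H_x^\sharp$ on $k+1$ of its $k^2$ cells. There are at most $\exp(Ck\log k)$ such sets, and their indicators span every $A(\cdot,u)$. Lemma 4.1(2) gives $e_K(\exp(Ck\log k))\le C/k^2$. Take $k$ to be a small multiple of $\log R/\log\log R$. ∎

### 5.4 Proof of Corollary 1

The first bound is Theorem 1. Comparison with $f=0$ in (1) gives $\|f_{\hat D}^G\|_G\le\lambda^{-1/2}\le m^{\nu/2}$ for every sample. Theorems 2 and 3 then yield (4).

For the last claim, take $N=\infty$, $\lambda=m^{-1/4}$ and $R=m^{1/16}$. Choose $G=\langle\Phi,\Phi\rangle$ as in Section 5.2, with approximation error at most $2e_K(R)$.

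Let $Z'$ be the Hilbert–Schmidt distance between the empirical and true second-moment operators of $(\Phi(x),y)$. Then $\mathbb EZ'\le2/\sqrt m$, and the empirical and true risks of any $f\in\mathcal H_G$ differ by at most $(1+\|f\|_G^2)Z'$. Both the estimator and the approximant have squared norm at most $1/\lambda$. Comparing their objectives in (1) gives
$$
\mathbb E\|f^G_{\hat D}-f_\rho\|_\rho^2\le4e_K(R)^2+\lambda R^2+\frac{4(1+1/\lambda)}{\sqrt m}\le4e_K(m^{1/16})^2+9m^{-1/8}.
$$
Theorem 3 completes the proof. ∎

### 5.5 Proof of Corollary 2

For $j\ge1$, put $R_j=\exp(2^j)$ and $\pi_j=1/(j(j+1))$. Lemma 4.2 with radius $R_j^2$, together with Theorem 3, gives $\eta_j$, $u_j$ and $a_j\ge c2^{-j(q+1)}$. Choose any probability measure $\rho_*$ of full support on $X$, and set
$$
\rho_X=\frac13\sum_j\pi_j\delta_{u_j}+\frac13\sum_j\pi_j|\eta_j|+\frac13\rho_*,\qquad y=f_\rho(x)=\frac13\sum_j\pi_jt_jK(x,u_j),
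$$
where $|t_j|\le1$. The signed measure $\frac13\sum_j\pi_jt_j\delta_{u_j}$ has a density bounded by $1$ with respect to $\rho_X$. Hence $\rho\in\mathcal P_1$.

Draw the $t_j$ independently and uniformly from $[-1,1]$. Given the other coordinates, $\eta_j(f_\rho)$ is uniform on an interval of length $2\pi_ja_j/3$. So $|\eta_j(f_\rho)|<\pi_j^2a_j/6$ has probability at most $\pi_j/2$. Since $\sum_j\pi_j=1$, some choice of $(t_j)$ avoids all these events. For that choice and $R_{j-1}<R\le R_j$,
$$
\mathcal A(\rho,G,R)\ge\sqrt{\pi_j/3}\;a_j\big(\pi_j^2/6-1/R_j\big).
$$
For large $j$ this is at least $cj^{-5}2^{-j(q+1)}$, which proves the claim. ∎

### 5.6 Proof of Corollary 3

Suppose such maps exist. By Baire's theorem, for some integer $k$ the set $\{x:\|\Phi(x)\|\le k,\ \|\Psi(x)\|\le k\}$ is dense in a nonempty open set $U$. By continuity of $K$, its restriction to any finite subset of $U$ is a uniform limit of $k^2$-factorable functions.

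Choose a finitely supported $x_0$ and $t>0$ such that $(1-t)x_0+tx\in U$ for all $x\in X$. We claim that the measures of Proposition 4.2 can be chosen with
$$
W_p^p\big((1-t)x_0+tx_v,\ (1-t)x_0+tu_w\big)=t\,W_p^p(x_v,u_w).
$$
In case (C) this follows from (5). In case (E), use a disc whose diameter is smaller than its distance to $\operatorname{supp}x_0$. The inequality $\le$ is immediate. Conversely, the part of any coupling that stays inside the disc can be completed to a coupling of $tx_v$ and $tu_w$. The added cost is no more than that of the mass which left the disc, proving $\ge$.

Thus (6) and (7) hold inside $U$, with $\tau_n$ multiplied by $t^{1/p}$. Proposition 4.3 gives $cn^{-q-1}\le k^22^{-c_1n/8}$ for arbitrarily large $n$, a contradiction.

Finally, a difference of kernels with feature maps $\Phi_+$ and $\Phi_-$ would factor through $\Phi=(\Phi_+,\Phi_-)$ and $\Psi=(\Phi_+,-\Phi_-)$. ∎

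### 5.7 Proof of Theorem 4

Use (7) with $n=2\ell+2$. Let $I=\{-\ell,-\ell+2,\dots,\ell\}$ and $I'=I\cup\{\pm(\ell+2)\}$. For $j\in I'$, choose $z_j\in\{\pm1\}^{\ell+2}$ with coordinate sum $-j$. For $v,w\in\{\pm1\}^\ell$, put $\tilde x_v=x_{(v,1,\dots,1)}$ and $u_{w,j}=u_{(w,z_j)}$. Then
$$
K(\tilde x_v,u_{w,j})=F_n(\langle v,w\rangle-j).
$$

*Representing the labels.* For even $k$ with $|k|\le2\ell$, let $Q(k)=F_n(k+2)-2F_n(k)+F_n(k-2)$. For $k\ge2$ we have $Q(k)=\int_0^n(2-|s-k|)_+F_n''(s)\,ds$. Since $F_n$ is even, (7) gives
$$
|Q(0)|\ge\tfrac{10}3|\gamma_n|,\qquad\sum_{k\ne0}|Q(k)|\le\tfrac23|\gamma_n|.
$$
The matrix $(Q(s-j))_{s,j\in I}$ is therefore diagonally dominant, and its inverse has $\ell^\infty$ operator norm at most $3/(8|\gamma_n|)$. Hence every $Y:I\to\{\pm1\}$ can be written as
$$
Y(s)=\sum_{j\in I'}b_jF_n(s-j),\qquad|b_j|\le2/|\gamma_n|.
$$
We take $Y(\ell-2k)=(-1)^{k(k-1)/2}=\operatorname{Re}\big((1-\mathrm i)\,\mathrm i^k\big)$.

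Put $B=2(\ell+3)/|\gamma_n|$ and $t=1/(24\ell(B+1)^2)$. Define $\rho_w$ as follows. With probability $1-t$, draw $v$ uniformly and output $(\tilde x_v,Y(\langle v,w\rangle))$. Otherwise draw $j\in I'$ uniformly and output $(u_{w,j},1)$.

*Proof of 1.* Let $g(u_{w,j})=(\ell+3)b_j/t$, and let $g=0$ elsewhere. Then $L_Kg=f_{\rho_w}$ at every $\tilde x_v$, $\|L_Kg\|_\infty\le B$, and $\|g\|_{\rho_w}^2\le B^2/t$. Theorem 1 bounds the error by
$$
12t(B+1)^2+54\lambda(1+B^2/t).
$$
The first term equals $1/(2\ell)$. Both $B$ and $1/t$ are polynomially bounded in $\ell$. By (3), the second term is at most $1/(2\ell)$ once $m,N\ge\ell^C$.

*Proof of 2.* Let $k(z)$ count the negative coordinates of $z\in\{\pm1\}^\ell$. Every Fourier coefficient of $\mathrm i^{k(z)}$ has modulus $2^{-\ell/2}$. So the convolution kernel $Y(\langle v,w\rangle)$ has operator norm at most $2^{(1-\ell)/2}$ for the uniform measure. Consequently
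$$
\mu_w=\mathbb E_v\,Y(\langle v,w\rangle)\,G(\cdot,\tilde x_v)\quad\text{satisfies}\quad\mathbb E_w\|\mu_w\|_G^2\le2^{1-\ell}.
$$
If $\|f\|_G\le2^{\ell/4}$, expanding the square gives
$$
\|f-f_{\rho_w}\|_{\rho_w}^2\ge(1-t)\big(1-2^{1+\ell/4}\|\mu_w\|_G\big).
$$
The average of the right side is at least $(1-t)(1-2^{3/2-\ell/4})$, which exceeds $1-1/\ell$ for large $\ell$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 4.1

For (1), put $R=R_1+R_2$ and take the direct sums of the maps $\sqrt{R_i/R}\,\Phi_i$ and of the maps $\sqrt{R/R_i}\,\Psi_i$.

For (2), an Auerbach basis for the uniform norm gives $A(x,u)=\sum_{j\le J}f_j(x)g_j(u)$ with $|f_j|\le1$ and $|g_j|\le b$. Now apply (1).

For (3), the inequality $e_{K,S}\le e_K$ is clear. Given $\varepsilon>0$, compactness provides a finite set $S=\{z_i\}$ and a continuous partition of unity $(\chi_i)$ with $\Delta(x,z_i)\le\varepsilon$ whenever $\chi_i(x)>0$. Replace maps $\Phi,\Psi$ on $S$ by $\sum_i\chi_i\Phi(z_i)$ and $\sum_i\chi_i\Psi(z_i)$. The new maps are continuous on $X$, have finite-dimensional range, and obey the same norm bounds. The uniform error increases by at most $2\varepsilon$. ∎

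### 6.2 Proof of Lemma 4.2

Choose a finite $S$ with $e_{K,S}((2J+1)R)>e$, and note that $e<1$. Let $\mathcal F=V+\{f:\|f\|_G\le R\}$, restricted to $S$.

Suppose every $K_u$ with $u\in S$ were within uniform distance $e$ of some member of $\mathcal F$. The components in $V$ would be bounded by $R+2$ on $S$. By Lemma 4.1, the approximants would form an $(R+J(R+2))$-factorable function. This is impossible, because $R+J(R+2)\le(2J+1)R$.

Hence some $K_{u_0}$ has distance at least $e$ from the convex set $\mathcal F$. By duality, there is a signed measure $\eta$ on $S$ with $|\eta|(S)=1$ and
$$
\eta(K_{u_0})\ge e+\sup_{f\in\mathcal F}\eta(f).
$$
It follows that $\eta|_V=0$ and $R|\eta(f)|\le\eta(K_{u_0})\|f\|_G$ on $\mathcal H_G$. Finally, choose $u\in S$ maximizing $|\eta(K_u)|$, and change the sign of $\eta$ if necessary. ∎

### 6.3 Proof of Proposition 4.1

Since $\mathbb E[y\mid x,\hat x]=f_\rho(x)$, the risk $\mathbb E'(f(\hat x)-y)^2$ equals $\mathcal D(f)$ plus a constant. For $f=f_\beta$, it differs from the empirical risk by at most $Z(1+|\beta|)^2\le\frac\lambda2(1+|\beta|^2)$. The minimizing property of $\hat\beta=m\hat\alpha$ therefore gives
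$$
\mathcal D(f_{\hat D})+\tfrac\lambda2|\hat\beta|^2\le\mathcal D(f_\beta)+\tfrac{3\lambda}2|\beta|^2+\lambda.
$$
Also $|f_{\hat D}(x)-f_{\hat D}(\hat x)|\le|\hat\beta|\,\Delta(x,\hat x)$, so
$$
\|f_{\hat D}-f_\rho\|_\rho^2\le2\mathcal D(f_{\hat D})+2\omega_N|\hat\beta|^2.
$$
Since $\omega_N\le\lambda$, the two inequalities give the claim. ∎

### 6.4 Proof of Proposition 4.2

Put $M=4n$ and read indices modulo $M$.

**Case (E).** Identify the prescribed disc with $\{|z|\le2\varrho\}\subset\mathbb C$. Fix $b>0$ with $\Theta=(1+b^2)^{p/2}<1.1$, and put $h=2\varrho\sin(\pi/2M)$ and $\varepsilon=bh/(2\varrho)$. For sign vectors $\xi,\zeta\in\{\pm1\}^M$, consider the uniform measures on the points
$$
s_k=\varrho(1+\varepsilon\xi_k)\,e^{2k\pi\mathrm i/M}\qquad\text{and}\qquad t_k=\varrho(1+\varepsilon\zeta_k)\,e^{(2k+1)\pi\mathrm i/M}.
$$
The points $s_k$ and $t_k$ alternate around a cycle of length $2M$. For neighbours on this cycle,
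$$
|s_k-t_l|^2=h^2\big[b^2\mathbf 1_{\xi_k\ne\zeta_l}+(1+\varepsilon\xi_k)(1+\varepsilon\zeta_l)\big].
$$
This is symmetric in the two signs, so the cost of such a pair has the form
$$
|s_k-t_l|^p=\kappa_0+\kappa_1(\xi_k+\zeta_l)-\kappa_2\xi_k\zeta_l,\qquad 
\frac{(\kappa_0,\kappa_1,\kappa_2)}{h^p}\to\Big(\frac{\Theta+1}2,\,0,\,\frac{\Theta-1}2\Big).\tag{9}
$$
For large $n$, all these costs lie in $[0.9h^p,1.1h^p]$.

Suppose instead that $s_k$ and $t_l$ are $j\ge3$ steps apart along the shorter arc. For large $n$,
$$
|s_k-t_l|\ge2\varrho(1-\varepsilon)\sin\frac{j\pi}{2M}\ge\frac2\pi(1-\varepsilon)jh\ge0.6jh.
$$
Since $0.6j>1$, their cost is at least $0.6jh^p$.

We claim that the cheaper of the two matchings $s_k\mapsto t_k$ and $s_{k+1}\mapsto t_k$ is optimal. Weight each edge of the cycle by its cost. Lower all weights of the dearer matching by the same amount, until the two matchings have equal total weight. All weights now lie in $[0.7h^p,1.1h^p]$.

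Because the totals agree, there is a function $\Pi$ on the vertices such that $\Pi(s_k)+\Pi(t_l)$ equals the weight on every edge. For a pair $j\ge3$ steps apart, $\Pi(s_k)+\Pi(t_l)$ is the alternating sum of the $j$ weights between them. Hence
$$
\Pi(s_k)+\Pi(t_l)\le\Big(1.1\,\frac{j+1}2-0.7\,\frac{j-1}2\Big)h^p=(0.2j+0.9)h^p\le0.6jh^p.
$$
So $\Pi(s_k)+\Pi(t_l)\le|s_k-t_l|^p$ for every pair, with equality on the cheaper matching. Integrating against any coupling proves the claim.

Now define $x_v$ and $u_w$ by building $\xi$ and $\zeta$ from the blocks
$$
(v_i,-v_i,v_i,-v_i)\qquad\text{and}\qquad(w_i,-w_i,1,1),\qquad i=1,\dots,n.
$$
These measures are distinct. We have $\sum_k\xi_k=0$ and $\sum_k\zeta_k=2n$, and
$$
\sum_k\xi_k\zeta_k=2\langle v,w\rangle,\qquad\sum_k\xi_{k+1}\zeta_k=\sum_i(-2v_iw_i-v_i+v_{i+1})=-2\langle v,w\rangle,
$$
where $v_{n+1}=v_1$. By (9) and the claim,
$$
W_p^p(x_v,u_w)=\kappa_0+\frac{\kappa_1}2-\frac{\kappa_2}{2n}|\langle v,w\rangle|.
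$$
This is (6) with $\tau_n^p=\kappa_0+\kappa_1/2$. Since $nh\to\pi\varrho/4$, the sequence $n\tau_n$ has a positive limit. Also $\theta=(\Theta-1)/(2\Theta+2)$, which tends to zero with $b$.

**Case (C).** Build $\xi,\zeta\in[-2,2]^M$ from the blocks
$$
(v_i+1,\,-v_i+1,\,v_i-1,\,-v_i-1)\qquad\text{and}\qquad(w_i,-w_i,-w_i,w_i).
$$
Define
$$
x_v=\frac1M\sum_k\Big(1+\frac{\xi_k-\xi_{k-1}}4\Big)\delta_{k/M},
$$
and define $u_w$ in the same way from $\zeta$. These are probability measures. They are distinct, because the vectors are distinct and each sums to zero. Formula (5) gives
$$
W_1(x_v,u_w)=\frac1{4M^2}\min_c\sum_k|\xi_k-\zeta_k-c|.
$$
Up to order, the differences in block $i$ are $1,1,1,-3$ if $v_i=w_i$, and $3,-1,-1,-1$ otherwise. A median of all the differences therefore lies in $[-1,1]$. For $|c|\le1$, block $i$ contributes $6-2cv_iw_i$. Hence
$$
W_1(x_v,u_w)=\frac{6n-2|\langle v,w\rangle|}{64n^2},
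$$
which is (6) with $\tau_n=3/(32n)$ and $\theta_n=1/3$. ∎

### 6.5 Proof of Proposition 4.3

Write $n=4\ell$, so that $\ell$ is even, and let $f(z)=F_n(2\sum_iz_i)$ on $\{\pm1\}^\ell$. By (7), for $z'\in\{\pm1\}^{\ell-1}$,
$$
\Big|\frac{f(z',1)-f(z',-1)}{4\gamma_n}-\operatorname{sign}\Big(\sum_iz_i'\Big)\Big|\le\frac16.
$$
If a polynomial is within $|\gamma_n|/3$ of $f$, its corresponding difference quotient is within $1/3$ of this sign. By Lemma 4.3, its degree is at least $c_1\ell$. Duality therefore gives a function $\Lambda$ on the cube with
$$
\mathbb E|\Lambda|=1,\qquad\mathbb E\Lambda f\ge|\gamma_n|/3,\qquad\hat\Lambda(I)=0\ \text{ for }|I|<c_1\ell.
$$
Here $\hat\Lambda(I)=\mathbb E\,\Lambda(z)\prod_{i\in I}z_i$, so $|\hat\Lambda(I)|\le1$.

Following [21], draw $v$ and $w$ independently, each as $\ell$ independent blocks of length four. The blocks are uniform on
$$
\{(a,a,a',a'):a,a'=\pm1\}\qquad\text{and}\qquad\{(b,b,1,-1),\ (1,-1,b,b):b=\pm1\},
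$$
respectively. Let $z_i$ be half the inner product of the $i$th blocks, which is $ab$ or $a'b$. Then $z$ is uniform on the cube, and $F_n(\langle v,w\rangle)=f(z)$.

As a kernel between the two uniform block spaces, $z_i$ has zero row and column means and operator norm $2^{-1/2}$. The kernels $\prod_{i\in I}z_i$ thus have norms $2^{-|I|/2}$. For different $I$, their ranges are orthogonal, and so are the ranges of their adjoints. It follows that the kernel
$$
\Lambda(z(v,w))=\sum_I\hat\Lambda(I)\prod_{i\in I}z_i
$$
has operator norm at most $2^{-c_1\ell/2}$.

Write $A(v,w)=\langle\Phi(v),\Psi(w)\rangle$. Applying the operator bound to each coordinate of $\Phi$ and $\Psi$, and then the Cauchy–Schwarz inequality, gives $|\mathbb E\,\Lambda A|\le R\,2^{-c_1\ell/2}$. Consequently
$$
\max_{v,w}|F_n(\langle v,w\rangle)-A(v,w)|\ \ge\ \mathbb E\,\Lambda\,(f-A)\ \ge\ |\gamma_n|/3-R\,2^{-c_1n/8}.\qquad∎
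$$
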